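\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\uJ}{\underline{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\title{A Zero--One Law for Adaptive Regret in Nonlinear Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

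\begin{document}
\maketitle

\begin{abstract}
We study which nonlinear dynamical systems admit no-regret control when an adaptive adversary chooses the dynamics and the costs. Our main result is a zero--one law. For every system with bounded costs and bounded memory, either every deterministic controller has linear regret against some finite set of base controllers, or regret $O(\sqrt{|I|\log(NT)})$ is attainable against any $N$ of them on \emph{every interval} $I\subseteq[T]$. No convexity, smoothness or finite dimension is assumed. The law holds under full feedback, where two base controllers decide the outcome. If the adversary can reset the state, it holds under every feedback model that reveals the state and the incurred cost.

We then determine on which side of the law a system lies. For continuous systems under full feedback, the only obstruction is a tie between optimal plans that admits no compromise. For smooth contracting systems whose controls carry adversarial linear prices, linearization is universal. If any controller has sublinear regret, then an efficient one that sees only the Jacobians along its own trajectory has square-root regret on every interval. This happens exactly when the cost of every periodic orbit is convex in the controls.
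\end{abstract}

\section{Introduction}

Many controllers for nonlinear systems work with a linear model. They differentiate the dynamics along the current trajectory and treat the result as a {\bf linear time-varying} (LTV) system. \citet{ghm} brought this practice into online learning. They introduced adaptive regret to control and gave a meta-controller, MARC, that combines black-box controllers on LTV systems. They closed by asking which properties of nonlinear dynamics make control through the LTV approximation effective, and stressed that nonlinear control requires guarantees against adaptive adversaries.

To say when linearization works, one must first know when anything works. We describe this more basic problem, and then the difficulty that adaptive adversaries create.

\subsection{Online control of nonlinear dynamical systems}

The controller faces the system $x_{t+1}=f_t(x_t,u_t)$ and pays $c_t(x_t,u_t)$. An adversary picks each pair $(f_t,c_t)$ from a known family, which we call the \emph{plant}. For instance, the family may consist of the maps $f(x,u)+w$ for a fixed $f$ and bounded disturbances $w$, with one fixed cost.

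As in MARC, the controller has access to $N$ base controllers. Base controller $i$ proposes controls $v^i_t$, which generate their own trajectory $x^i_t$ under the true nonlinear dynamics. The regret on an interval $I$ is
\begin{equation}\label{eq:regret}
\regret_I=\sum_{t\in I}c_t(x_t,u_t)-\min_{i\in[N]}\sum_{t\in I}c_t(x^i_t,v^i_t).
\end{equation}
Adaptive regret asks for this to be small on all intervals at once. {\bf For which plants is this possible, at what rate, and when does the LTV approximation suffice?}

\subsection{Adaptive adversaries and the LTV approximation}\label{sec:example}

Against an oblivious adversary and with full feedback, one can follow a random base controller and switch rarely. This gives square-root regret on any plant that forgets its past. An adaptive adversary, however, can see which controller is being followed. On a linear plant with convex costs, the remedy is to average the controls instead of sampling one. On a nonlinear plant there may be no remedy.

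Consider a vehicle with fixed thrust and steerable heading,
\[
x_{t+1}=(\cos u_t,\sin u_t)+w_t,\qquad \|w_t\|\le1,\qquad c(x,u)=\|x\|^2 .
\]
The disturbance $w_t=(\cos u_t,\sin u_t)$ makes the controller pay $4$ in the next round. The constant headings $0$ and $\pi$ pay $2$ on average, so the regret is at least $2(T-1)$. Yet the Jacobian $B_t=(-\sin u_t,\cos u_t)$ is orthogonal to $x_{t+1}$. On the LTV approximation every policy therefore pays at least $4$, and the controller appears to have no regret at all.

Thus the regret is $O(\sqrt T)$ for some plants and $\Omega(T)$ for others. One might expect other rates in between, since memory and limited feedback commonly produce the rate $T^{2/3}$. We show that there are none.

\subsection{Contributions}

\paragraph{A zero--one law.} Any sublinear guarantee, however weak, improves itself to a square-root guarantee on every interval.

\begin{theorem}[Informal Theorem]
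For every plant with bounded costs and bounded memory, under full feedback, exactly one of the following holds.
\begin{enumerate}[(a)]
\item Every deterministic controller has regret $\Omega(T)$ against two base controllers.
\item For every $N$, some deterministic controller has $\regret_I=O(\sqrt{|I|\log(NT)})$ for all $I\subseteq[T]$.
\end{enumerate}
If the adversary can reset the state, the same holds under every feedback model, with ``two'' replaced by ``some fixed number of''.
\end{theorem}

The feedback models include the LTV approximation and bandit feedback. Under full feedback we also prove the law for randomized controllers whose current draw is hidden from the adversary. In case (b) under full feedback, any controller with finitely many random seeds can be derandomized at an additive cost that does not depend on the horizon.

\paragraph{Which plants fall on which side.} We give two characterizations. The first applies to all continuous plants under full feedback, including those with one fixed cost. It identifies ties in stochastic planning as the only obstruction. In particular, case (b) holds if planning by iterative linearization can stall only at strict local minima.

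The second answers the question of \citet{ghm} for smooth contracting plants when the adversary may add linear terms in the control to the cost. We compute the minimax regret per round exactly. Whenever it is zero, a gradient method on the LTV approximation has square-root regret on the true system.

\paragraph{Paper Organization.} Section~\ref{sec:setting} defines the model. Section~\ref{sec:main} presents the meta-controller and the zero--one law. Section~\ref{sec:which} gives the two characterizations. Complete proofs are in the appendix.

\subsection{Related work}

Nonstochastic control of linear systems began with \citet{agarwal}. The interval guarantees of \citet{ghm} for losses with memory were strengthened by \citet{zcp}, and for strongly convex losses with switching costs by \citet{lizhang}. \citet{xu} characterizes the minimax regret against general policy classes for known \emph{linear} systems with convex costs.

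\paragraph{Regret minimization for nonlinear control.} \citet{bhatia} bound the minimax regret of learning with dynamics through complexity and stability terms. \citet{emek} and \citet{nakamura} compete with finitely many policies by randomized switching. \citet{brown} use local controllability. \citet{lin23} obtain square-root adaptive regret for contractive policies when each surrogate cost is convex, and local regret otherwise. Algorithm~\ref{alg:lin} uses the same kind of sensitivity computation as that work and \citet{lin24}. Our contribution there is the condition that is both necessary and sufficient for it to succeed. To our knowledge, no earlier work gives a dichotomy for general nonlinear plants.

\paragraph{Classification of regret rates.} The closest result is due to \citet{kv}. For bounded prediction games with no state, full feedback and finitely many outcomes, they show that sublinear regret is equivalent to convexity of the set of superpredictions and implies $O(\sqrt T)$ regret. With a state, convexity survives only up to boundary effects. The usual argument by blocks, from approachability in controlled systems \citep{shimkin}, pays for these effects in every block and gives $T^{2/3}$. That rate is the true one for randomized learners in hard partial monitoring games \citep{bartok} and in bandits with switching costs \citep{dekel}.

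\paragraph{Tools.} We use the experts algorithm of \citet{dm}, a repetition argument in the style of Fekete's lemma, and storage functions \citep{willems}. Representing a distribution by a team of deterministic agents is familiar from metrical task systems \citep{cosson}. The proof of Theorem~\ref{thm:ties} adapts an idea of \citet{abb}. Unique minimizers are known to yield minimax equalities \citep{ricceri}.

\section{Problem Setting and Preliminaries}\label{sec:setting}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and assume $N,T\ge2$. Unmarked norms are Euclidean or operator norms. In Fact~\ref{fact:dm} and Theorems~\ref{thm:main} and~\ref{thm:random}, $O(\cdot)$ hides only absolute constants.

\subsection{Online Nonlinear Control}

A \emph{plant} consists of a state set $X$, a control set $U$, an initial state $x_1$, and a set $\Omega$ of \emph{stages}. A stage $\omega$ is a pair of maps $f_\omega:X\times U\to X$ and $c_\omega:X\times U\to[0,1]$.

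A \emph{feedback model} is a map $o(\omega,x,u)$ that, together with $(x,u)$, determines $f_\omega(x,u)$ and $c_\omega(x,u)$. \emph{Bandit} feedback reveals only these two values. \emph{Jacobian} feedback adds the first derivatives of $f_\omega$ and $c_\omega$ at $(x,u)$, that is, the LTV approximation. \emph{Full} feedback reveals $\omega$.

In round $t$, the base controllers announce $v_t^1,\dots,v_t^N\in U$. The meta-controller picks $u_t$, and the adversary picks $\omega_t$. The meta-controller pays $c_{\omega_t}(x_t,u_t)$, moves to $x_{t+1}=f_{\omega_t}(x_t,u_t)$, and observes $o_t=o(\omega_t,x_t,u_t)$. A \emph{play} is a sequence of such rounds.

The base controllers are black boxes, so their announcements are arbitrary. Under full feedback, any causal policy can be simulated on its own copy of the plant and serve as one. Meta-controllers know the plant, $N$ and $T$, and are deterministic unless we say otherwise. Their guarantees hold for all sequences, hence against adversaries that see the current control. This is the kind of adaptivity that linearization creates, since the Jacobians depend on $u_t$.

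Given the stages, let $J_I(v;x)$ be the cost of the control sequence $v$ over the interval $I$ when the state at the start of $I$ is $x$. Write $\cost_I$ for the meta-controller's cost on $I$. Write $\cost^i_I$ for the cost on $I$ of the trajectory that $v^i$ generates from $x_1$. Then $\regret_I=\cost_I-\min_i\cost^i_I$.

\begin{assumption}[Bounded memory]\label{as:memory}
There is $C\ge0$ such that $|J_I(v;x)-J_I(v;x')|\le C$ for all intervals, stages, controls and states $x,x'$.
\end{assumption}

This holds if $X$ is bounded, the costs are uniformly Lipschitz, and the dynamics contract uniformly in $x$, possibly after a stabilizing feedback is absorbed into them.

\begin{assumption}\label{as:reset}
The feedback is full, or the plant \emph{has resets}: for each $x\in X$ there is a stage with $f_\omega\equiv x$ and $c_\omega\equiv0$.
\end{assumption}

In an LTV system, a reset is a round with $A_t=0$, $B_t=0$, $w_t=x$ and no cost.

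\begin{definition}\label{def:rate}
Let $R_T(N)$ be the infimum over meta-controllers of the supremum of $\regret_{[T]}$ over announcements and stages. The \emph{regret rate} of a plant with a feedback model is
\[
\Delta=\max\Big\{0,\ \sup_N\,\liminf_{T\to\infty}\frac{R_T(N)}{T}\Big\}.
\]
The plant is \emph{learnable} under that feedback if $\Delta=0$.
\end{definition}

Since costs lie in $[0,1]$, we have $\Delta\le1$. Learnability asks for little. It prescribes no rate and no dependence on $N$, and it concerns only the whole horizon, along a subsequence of values of $T$.

\subsection{Experts with Switching Costs}

\begin{fact}[{\citealp[Theorem 2.1]{dm}}]\label{fact:dm}
For every $D\ge0$ there is an algorithm, using $O(N\log T)$ time per round, that maps losses $\ell_1,\dots,\ell_{t-1}\in[0,1]^N$ to a distribution $q_t$ on $[N]$ such that, for every $I=[r,s]\subseteq[T]$,
\[
\sum_{t\in I}\ip{q_t}{\ell_t}+\frac D2\sum_{t=r+1}^s\|q_t-q_{t-1}\|_1\le\min_{i}\sum_{t\in I}\ell_t^i+O\Big(\sqrt{(D+1)|I|\log(NT)}\Big).
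\]
\end{fact}

The cited theorem concerns a random expert $i_t$ and a charge $D$ per switch. The form above follows by taking $q_t$ to be the law of $i_t$. Since $q_t$ is a deterministic function of past losses, the inequality also holds for adaptively chosen losses.

\section{Online Control of Nonlinear Dynamics}\label{sec:main}

Algorithm~\ref{alg:main} switches among the base controllers only in simulation. It maintains a population of virtual controllers, called \emph{particles}, each of which follows one base controller at a time. The plant is driven by a \emph{tracker}: a meta-controller whose only task is to match the average cost of a fixed population. The weights seen by the tracker never change. This is why we avoid the repeated boundary effects that lead to $T^{2/3}$.

\paragraph{Optimistic costs.} Under limited feedback, the costs of the base controllers are unknown. We replace them by the smallest values consistent with the observations. Let $\Omega_t=\{\omega: o(\omega,x_t,u_t)=o_t\}$. Define $\uJ_I(v)$ as the infimum of $J_I(v;x)$ over all $x\in X$ and all choices of stages $\omega'_t\in\Omega_t$, $t\in I$. Set $\uJ_\emptyset=0$ and
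\[
\ell_t(v)=\uJ_{[1,t]}(v)-\uJ_{[1,t-1]}(v).
\]

\begin{algorithm}[ht]
\caption{Derandomized Switching Controller}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Setup:} $M=NT$ particles; the algorithm of Fact~\ref{fact:dm} with $D=C$; the tracker of Lemma~\ref{lem:tracker} for $M$ controllers with equal weights
\FOR{$t=1,\dots,T$}
\STATE round $q_t$ to a distribution $\tilde q_t$ with entries in $\frac1M\mathbb Z$ and $\|\tilde q_t-q_t\|_\infty\le1/M$
\STATE give each particle $j$ an index $i_t(j)\in[N]$, so that $M\tilde q_t(i)$ particles have index $i$, changing as few indices as possible
\STATE receive $v_t^1,\dots,v_t^N$ and announce $\tilde v_t^j=v_t^{i_t(j)}$, $j\in[M]$, to the tracker
\STATE play the tracker's control $u_t$ and pass the observation $o_t$ to it
\STATE update $q_t$ with the losses $\ell_t^i=\ell_t(v^i)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
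Suppose Assumptions~\ref{as:memory} and~\ref{as:reset} hold.
\begin{enumerate}[(i)]
\item For every $M$, $T$ and distribution $p$ on $[M]$, there is a meta-controller for $M$ base controllers such that, in every play and on every interval $I\subseteq[T]$,
\[
\cost_I\le\sum_jp_j\,\cost^j_I+\Delta|I|+3C+2 .
\]
\item For every $N$ and $T$, Algorithm~\ref{alg:main} satisfies, in every play and on every interval $I\subseteq[T]$,
\[
\regret_I\le\Delta|I|+O\Big(\sqrt{(C+1)|I|\log(NT)}\Big).
\]
\item Under full feedback, $\Delta=0$ if and only if $\liminf_TR_T(2)/T\le0$.
\end{enumerate}
\end{theorem}

If $\Delta>0$, then $R_T(N)=\Omega(T)$ for some $N$. If $\Delta=0$, part (ii) gives square-root regret. This is the zero--one law.

\begin{remark}
The coefficient $\Delta$ in (ii) is optimal by definition. The square-root term cannot be improved in general beyond logarithms, since prediction with expert advice under absolute loss is a learnable plant. If either assumption is dropped, every rate $T^\gamma$ with $1/2<\gamma<1$ occurs (Appendix~\ref{app:needed}).
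\end{remark}

\begin{remark}
The law concerns the plant, not one fixed policy class. For linear costs on a disc with a unit charge for changing the control, the regret against constant controls is $\Theta(T^{2/3})$, by the trade-off between switches and regret of \citet{chen}. The theorem then implies that this plant forces linear regret against two suitable base controllers.
\end{remark}

\begin{proof}[Proof Sketch]
Suppose the adversary could make every controller exceed the average optimistic cost by more than $\Delta s+2C+1$ within some number $s\le k$ of rounds. It could then repeat the attack indefinitely. Bounded memory limits what it loses between attacks, so the regret rate would exceed $\Delta$. This bounds the excess by a constant that depends neither on $k$ nor on the size of the population. A storage function extends the bound to all intervals, which gives (i). Optimistic costs are additive up to $C$, so a particle pays at most $C$ per switch. Fact~\ref{fact:dm} then gives (ii). Part (iii) follows by combining controllers in a binary tree.
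\end{proof}

\paragraph{Efficient implementation.} The tracker is defined through the value of a game and need not be efficiently computable. For learnable, Lipschitz and contracting plants of fixed dimension under full feedback, Appendix~\ref{app:efficient} obtains regret $O(\sqrt{T\log T}\log N)$ on $[T]$ in polynomial time. Section~\ref{sec:lin} gives a setting with an efficient algorithm in every dimension.

\paragraph{Application to randomized controllers.} Treating each random seed as a base controller in part (i) gives the following.

\begin{corollary}\label{cor:derand}
Let a plant with bounded memory be learnable under full feedback. For every randomized controller with finitely many seeds, there is a deterministic controller whose cost, for every stage sequence and every interval, is at most the expected cost of the randomized one plus $3C+2$.
\end{corollary}

On such plants, a bound on expected cost against oblivious adversaries, such as a first-order regret bound, can thus be made to hold surely against adaptive ones.

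The law also holds for adversaries that see past controls but not the current one. In this model the meta-controller draws each $u_t$ from a finitely supported distribution. The announcements and the stage of round $t$ are functions of $u_1,\dots,u_{t-1}$. Let $\tilde R_T(N)$ be the minimax value of $\max_i\E[\cost_{[T]}-\cost^i_{[T]}]$.

\begin{theorem}\label{thm:random}
Assume bounded memory and full feedback. Either $\tilde R_T(2)=\Omega(T)$, or for all $N,T$ there is a randomized meta-controller with the following property. Against every such adversary and for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\regret_I\le O\Big((C+1)\sqrt{|I|\log(NT/\delta)}\Big)\quad\text{for all intervals }I\subseteq[T].
\]
\end{theorem}

\section{Additional Results on Learnable Plants}\label{sec:which}

\subsection{Ties in Planning}

Let $X$ and $U$ be subsets of Euclidean spaces, with $U$ compact and all stages continuous. A \emph{scenario tree} is a finite rooted tree with all leaves at one depth and edges labelled by stages. Siblings may share a label. A \emph{plan} assigns a control to each internal node. Its \emph{profile} $a$ lists, for each leaf $s$, the cost $a_s$ incurred from $x_1$ along the path to $s$.

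Let $\K$ be the compact set of profiles. For a distribution $q$ on the leaves with positive entries, let $\K_q$ be the set of profiles that minimize the expected cost $\ip qa$. The \emph{tie gap} of the plant is
\[
\tau=\sup_{\text{trees},\,q}\ \max_{b\in\conv\K_q}\ \min_{a\in\K}\ \max_s\,(a_s-b_s)\ \ge0 .
\]
It measures how well one plan can compromise between plans that are tied for optimality. If optimal plans are always unique, then $\tau=0$.

\begin{theorem}\label{thm:ties}
Assume bounded memory and full feedback. The plant is learnable if and only if $\tau<\infty$, and in that case $\tau\le3C+2$. If the plant has resets, it is learnable if and only if every set $\K_q$ is convex.
\end{theorem}

With resets, one planning problem with exactly two optimal profiles therefore forces linear regret. An obstacle that is equally cheap to pass on the left and on the right, on average but not in every scenario, is the typical picture.

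In the other direction, a local test suffices. Call a plan \emph{stationary} if it satisfies the first-order optimality condition for the expected cost. These are the plans at which iterative linearization stops.

\begin{corollary}\label{cor:local}
Assume bounded memory, and let $U$ be convex and the stages twice continuously differentiable. Suppose that, for every tree and every $q$, each stationary plan is a strict local minimum. Then the plant is learnable under full feedback.
\end{corollary}

\subsection{Universality of Linearization}\label{sec:lin}

\begin{assumption}\label{as:smooth}
The sets $X\subset\R^{d_x}$ and $U\subset\R^{d_u}$ are convex and compact. All $f_\omega$ and $c_\omega$ are twice continuously differentiable, with first and second derivatives bounded in norm by $G$, and $\|\partial_xf_\omega\|\le\rho<1$.
\end{assumption}

Then Assumption~\ref{as:memory} holds with $C=G\diam(X)/(1-\rho)$, and $J_I$ is $L$-Lipschitz in each control, where $L=G+G^2/(1-\rho)$. The costs need not be convex.

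In the \emph{priced plant}, the adversary picks a stage $\omega_t$ and a price $a_t$ with $\|a_t\|\le L$. The cost is $c_t(x,u)=c_{\omega_t}(x,u)+\ip{a_t}{u}$. Definition~\ref{def:rate} applies unchanged to these bounded costs. Prices are a natural part of nonstochastic control, where the class of convex costs is closed under adding linear terms.

Repeating stages $\omega_{1:k}$ and controls $u_{1:k}$ forever produces a unique orbit of period $k$, by contraction. Let $\Phi_\omega(u)$ be the unpriced cost of one period. Following the measure of nonconvexity of \citet{aubin}, define
\[
\kappa=\sup\ \frac1k\Big[\Phi_\omega\Big(\sum_ip_iv^i\Big)-\sum_ip_i\Phi_\omega(v^i)\Big]\in[0,1],
\]
where the supremum is over $k$, $\omega\in\Omega^k$, and finite convex combinations of points $v^i\in U^k$. Thus $\kappa=0$ exactly when every $\Phi_\omega$ is convex.

\begin{algorithm}[ht]
\caption{Linearized Gradient Controller}\label{alg:lin}
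\begin{algorithmic}[1]
\STATE \textbf{Setup:} $S_1=0$; the algorithm of Fact~\ref{fact:dm}, with outputs denoted $\theta_t$
\FOR{$t=1,\dots,T$}
\STATE form $Y_t=[v_t^1,\dots,v_t^N]$ and play $u_t=Y_t\theta_t$
\STATE observe $A_t=\partial_xf_{\omega_t}$, $B_t=\partial_uf_{\omega_t}$, $\nabla_xc_t$ and $\nabla_uc_t$, all at $(x_t,u_t)$
\STATE update $\theta_t$ with the loss vector $g_t=S_t^\top\nabla_xc_t+Y_t^\top\nabla_uc_t$, rescaled to $[0,1]^N$
\STATE set $S_{t+1}=A_tS_t+B_tY_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lin}
Under Assumption~\ref{as:smooth}, the priced plant has the following properties.
\begin{enumerate}[(i)]
\item Under full feedback, $\Delta=\kappa$. If $\kappa>0$, two periodic base controllers force linear regret, even when everything except the prices is known in advance.
\item Under Jacobian feedback, Algorithm~\ref{alg:lin} with a suitable constant $D$ satisfies, on every interval,
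\[
\regret_I\le K\Big(\sqrt\kappa\,|I|+\sqrt{|I|\log(NT)}\Big),
\]
where $K$ depends only on $\rho$, $G$, $\diam(X)$ and $\max_{u\in U}\|u\|$.
\end{enumerate}
Hence three conditions are equivalent: the priced plant is learnable under full feedback; every $\Phi_\omega$ is convex; Algorithm~\ref{alg:lin} has regret $O(\sqrt{|I|\log(NT)})$ on every interval, for all $N$ and $T$.
\end{theorem}

Neither a global model nor unlimited computation enlarges the set of priced plants that can be controlled without regret. The proof also covers policy classes that are linear in a Euclidean parameter, such as disturbance action controllers with measured disturbances (Appendix~\ref{app:lin}). Prices cannot be omitted: Appendix~\ref{app:sep} gives a smooth plant that is learnable under full feedback and not under Jacobian feedback.

\begin{corollary}\label{cor:examples}
Let Assumption~\ref{as:smooth} hold.
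\begin{enumerate}[(a)]
\item Suppose each transition map occurs in $\Omega$ with all costs $\frac12+\ip bx$, for $b$ in a ball around $0$. Then the priced plant is learnable only if its periodic states are affine functions of the periodic controls.
\item If each $c_\omega$ and each coordinate of $f_\omega$ is convex in $(x,u)$ and nondecreasing in $x$, then $\kappa=0$.
\item If each $c_\omega$ is $\alpha$-strongly convex and $\|D^2f_\omega\|\le\alpha(1-\rho)/G$, then $\kappa=0$.
\end{enumerate}
\end{corollary}

By (a), no-regret control for \emph{all} convex costs requires an affine steady-state response. By (b), strongly nonlinear plants can be learnable when the costs are monotone. The convexity conditions in (b) and (c) are classical \citep{rantzer,mangasarian}.

\section{Conclusion}

Against adaptive adversaries, a plant with bounded memory either forces linear regret or permits square-root regret on every interval. Under full feedback, ties in planning decide which. When controls are priced, convexity of periodic costs decides, and the LTV approximation succeeds whenever any method does.

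Two questions remain open. Our law assumes that the state is observed, and we do not know whether it holds for hidden states. We also do not know whether all plants covered by Corollary~\ref{cor:local} have controllers that run in time polynomial in the dimension.

\appendix

\section{Proofs for the Zero--One Law}

\subsection{Optimistic costs}

\begin{lemma}\label{lem:opt}
In every play, for every control sequence $v$:
\begin{enumerate}[(a)]
\item $\uJ_I(v)\le J_I(v;x)$ for the true stages and every $x$.
\item If $I'$ begins right after $I$ ends, then $0\le\uJ_{I\cup I'}(v)-\uJ_I(v)-\uJ_{I'}(v)\le C$.
\item $\ell_t(v)\in[0,1]$, and $\uJ_I(v)\le\sum_{t\in I}\ell_t(v)\le\uJ_I(v)+C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $\omega_t\in\Omega_t$.

For the lower bound in (b), cut a consistent trajectory on $I\cup I'$ into two pieces. For the upper bound, take nearly minimizing stages and initial states on $I$ and on $I'$, and concatenate the stages. Each stage still lies in its set $\Omega_t$. The second piece now starts where the first ends, which changes its cost by at most $C$.

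For (c), the bound $\ell_t\ge0$ follows from (b). The bound $\ell_t\le1$ follows by extending a consistent trajectory by one round. The remaining claim is (b) for $[1,r-1]$ and $I=[r,s]$.
\end{proof}

\subsection{Amplification and tracking}

Fix $M$ and a distribution $p$ on $[M]$. In a play with $M$ base controllers, define the \emph{excess} on an interval by
\[
g(I)=\cost_I-\sum_jp_j\uJ_I(v^j)-\Delta|I| .
\]
It depends only on the states, controls, announcements and observations of the rounds in $I$. We have $g(I)\ge-2|I|$, and Lemma~\ref{lem:opt}(b) gives
\begin{equation}\label{eq:super}
g(I\cup I')\ge g(I)+g(I')-C\qquad\text{for adjacent }I,I'.
\end{equation}
For the plant started at $x$, let
\[
\Gamma_k(x)=\inf_{\text{meta-controllers}}\ \sup_{\text{plays}}\ \max_{0\le s\le k}g([1,s]).
\]

\begin{lemma}[Amplification]\label{lem:amp}
For all $M$, $p$, $k$ and $x$, we have $\Gamma_k(x)\le2C+1$.
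\end{lemma}

\begin{proof}
Suppose $\Gamma_k(x)>2C+1+\eps$ with $\eps>0$. Fix a horizon $T$ and any meta-controller $\mathcal C$ for $M$ base controllers.

\emph{One block.} We claim that any partial play against $\mathcal C$ with at least $k+1$ rounds remaining can be extended by a block $B$ with $1\le|B|\le k+1$ and $g(B)>C+\eps$.

Under full feedback, neither the observations nor the optimistic costs depend on the meta-controller's state. A rule designed for initial state $x'$ can therefore be run from $x$. It produces the same controls, and its cost changes by at most $C$. Hence $\Gamma_k(x')>C+\eps$ for every $x'$. The continuation of $\mathcal C$ is one of the rules in the definition of $\Gamma_k$ at the current state, so the block exists.

If the plant has resets, first play the reset to $x$. This round has excess $-\Delta\ge-1$. Against the continuation of $\mathcal C$, some further $s\le k$ rounds have excess above $2C+1+\eps$. By \eqref{eq:super}, the whole block has excess above $C+\eps$.

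\emph{Many blocks.} Add blocks until at most $k$ rounds remain, and fill those rounds arbitrarily. The number of blocks is $n\ge T/(k+1)-1$. Applying \eqref{eq:super} at most $n$ times gives $g([T])\ge n\eps-2k$. Thus some index $j$ satisfies
\[
\cost_{[T]}-\uJ_{[T]}(v^j)\ge\Delta T+n\eps-2k .
\]

\emph{From optimistic to true regret.} Keep the announcements, and replace the stages by stages $\omega'_t\in\Omega_t$ that attain $\uJ_{[T]}(v^j)$ within $1$. Since $\mathcal C$ is deterministic, induction on $t$ shows that its controls, observations, states and costs are unchanged. Base controller $j$, started from $x_1$, now pays at most $\uJ_{[T]}(v^j)+1+C$. As $\mathcal C$ was arbitrary,
\[
R_T(M)\ge\Big(\Delta+\frac{\eps}{k+1}\Big)T-\eps-2k-1-C\qquad\text{for all }T.
\]
This contradicts Definition~\ref{def:rate}.
\end{proof}

\begin{lemma}[Tracker]\label{lem:tracker}
For all $M$, $p$ and $T$, there is a meta-controller with $g(I)\le3C+2$ in every play and on every interval $I\subseteq[T]$.
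\end{lemma}

\begin{proof}
Put $e_t=c_{\omega_t}(x_t,u_t)-\sum_jp_j\ell_t(v^j)-\Delta$. By Lemma~\ref{lem:opt}(c),
\begin{equation}\label{eq:eg}
\sum_{t\in I}e_t\le g(I)\le\sum_{t\in I}e_t+C .
\end{equation}
Let $h_t$ denote the announcements, controls and observations of the first $t$ rounds. This history determines $x_{t+1}$ and $e_1,\dots,e_t$. Define the storage function
\[
V(h_t)=\inf_{\text{rules for rounds }t+1,\dots,T}\ \ \sup_{\text{continuations}}\ \ \max_{t\le s\le T}\ \sum_{t'=t+1}^{s}e_{t'} .
\]
The choice $s=t$ shows $V\ge0$. By \eqref{eq:eg} and Lemma~\ref{lem:amp}, $V(h_t)\le\Gamma_{T-t}(x_{t+1})\le2C+1$.

After history $h_{t-1}$, the tracker selects a rule that attains $V(h_{t-1})$ within $1/T$ and follows it for one round. Whatever $h_t$ results, the rest of that rule is a candidate in the definition of $V(h_t)$. Therefore
\begin{equation}\label{eq:dissip}
e_t+V(h_t)\le V(h_{t-1})+1/T .
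\end{equation}
Summing over $I$ gives $\sum_{t\in I}e_t\le2C+2$. Now apply \eqref{eq:eg}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}[Particles]\label{lem:particles}
Whatever controls are played, the particles of Algorithm~\ref{alg:main} satisfy, on every interval,
\[
\frac1M\sum_j\uJ_I(\tilde v^j)\le\min_i\cost^i_I+2C+1+O\Big(\sqrt{(C+1)|I|\log(NT)}\Big).
\]
\end{lemma}

\begin{proof}
Let particle $j$ change its index $n_j$ times within $I=[r,s]$. Cut $I$ into the $n_j+1$ pieces on which the index is constant. On a piece $P$ with index $i$, we have $\uJ_P(\tilde v^j)=\uJ_P(v^i)\le\sum_{t\in P}\ell^i_t$. By Lemma~\ref{lem:opt}(b),
\[
\uJ_I(\tilde v^j)\le\sum_{t\in I}\ell_t^{i_t(j)}+Cn_j .
\]
Exactly $\frac M2\|\tilde q_t-\tilde q_{t-1}\|_1$ particles change their index in round $t$. Averaging over $j$ gives
\[
\frac1M\sum_j\uJ_I(\tilde v^j)\le\sum_{t\in I}\ip{\tilde q_t}{\ell_t}+\frac C2\sum_{t=r+1}^s\|\tilde q_t-\tilde q_{t-1}\|_1 .
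\]
Since $\|\tilde q_t-q_t\|_1\le1/T$, replacing $\tilde q$ by $q$ costs at most $1+C$. Apply Fact~\ref{fact:dm}, and then $\sum_{t\in I}\ell^i_t\le\cost^i_I+C$, which follows from Lemma~\ref{lem:opt}(a) and (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Lemma~\ref{lem:tracker} and Lemma~\ref{lem:opt}(a).

For (ii), Lemmas~\ref{lem:tracker} and~\ref{lem:particles} give the claimed bound plus $5C+3$. If $|I|\ge C+1$, the square-root term absorbs this constant. Otherwise $\regret_I\le|I|\le\sqrt{(C+1)|I|}$.

For (iii), place $2^d$ base controllers at the leaves of a complete binary tree. At each internal node, run a meta-controller for two base controllers with regret at most $R_T(2)+\eps$. It receives its children's controls as announcements and acts on its own simulated copy of the plant, which full feedback makes possible. Play the root's control. Each node pays at most $R_T(2)+\eps$ more than either child, so $R_T(2^d)\le dR_T(2)$. Also, $R_T(N)$ is nondecreasing in $N$, since announcements can be duplicated. Hence $\liminf_TR_T(2)/T\le0$ implies $\Delta=0$. The converse is immediate.
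\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

Assume $\liminf_T\tilde R_T(2)/T\le0$. Against a fixed adversary there are finitely many possible plays, so no measurability issue arises.

\emph{From two to many.} Use the same binary tree, with independent randomness at its nodes. Fix a node and condition on the randomness of all the others. The announcements and the stage that this node faces in round $t$ are then functions of its own earlier controls, so its guarantee applies. Summing along the path to any leaf bounds the root's expected excess over that leaf by $d(\tilde R_T(2)+\eps)$. The tree uses private randomness. Replacing it by the conditional law of $u_t$ given the announcements, past stages and past controls leaves the law of the play unchanged. Thus $\liminf_T\tilde R_T(M)/T\le0$ for every $M$.

\emph{Amplification.} Define $g$ and $e_t$ with $0$ in place of $\Delta$. In the definitions of $\Gamma_k$ and $V$, take the infimum over randomized rules, and the supremum of the expectation over adversaries and stopping times $s$.

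Suppose $\Gamma_k(x)>2C+1+\eps$. As before, $\Gamma_k(x')>C+\eps$ for every $x'$. After any history, the adversary can therefore play a block of random length in $[1,k]$ with conditional expected excess above $C+\eps$. Whether a further block starts is known before it is played. So \eqref{eq:super} yields
\[
\E\, g([T])\ge\eps\big(T/(k+1)-1\big)-2k .
\]
Under full feedback, $\cost^j_{[T]}\le\uJ_{[T]}(v^j)+C$. Hence $\tilde R_T(M)=\Omega(T)$, a contradiction. It follows that $0\le V\le2C+1$.

\emph{Tracking.} Define the tracker as in Lemma~\ref{lem:tracker}. The adversary may choose a separate continuation after each draw, so \eqref{eq:dissip} holds in conditional expectation given $h_{t-1}$. The variables $e_t+V(h_t)-V(h_{t-1})$ are bounded in absolute value by $2C+2$. By Azuma's inequality, a union bound over intervals and \eqref{eq:eg}, with probability at least $1-\delta$,
\[
g(I)\le3C+2+O\Big((C+1)\sqrt{|I|\log(T/\delta)}\Big)\qquad\text{for all }I.
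\]
Use this tracker in Algorithm~\ref{alg:main}. Lemma~\ref{lem:particles} holds in every play and completes the proof. \qed

\subsection{Efficient implementation}\label{app:efficient}

Suppose $X$, $U$ and the set of stage parameters are boxes of total dimension $d$, and the stage parameter is observed. Suppose $f$ and $c$ are efficiently computable and jointly Lipschitz in all arguments, and $f$ is a uniform contraction in $x$.

Form a finite plant by rounding states, controls, stage parameters and costs to grids of width $1/T$. By contraction, rounded trajectories stay within $O(1/T)$ of the true ones, so total costs differ by $O(1)$. Meta-controllers thus transfer between the two plants with $O(1)$ extra regret. In one direction we round their inputs, and in the other their outputs.

An optimal meta-controller for two base controllers on the finite plant can be found by backward induction. A position consists of the time, three states and two cumulative regrets, so this takes time $T^{O(d)}$. If the plant is learnable, its regret is $O(\sqrt{T\log T})$ by Theorem~\ref{thm:main}. The binary tree then gives regret $O(\sqrt{T\log T}\log N)$ in time $NT^{O(d)}$.

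\subsection{Both assumptions are needed}\label{app:needed}

Fix $\gamma\in(1/2,1)$ and $E\subset\{2,3,\dots\}$ with $|E\cap[T]|=\Theta(T^\gamma)$. In both examples the state includes a clock, and $R_T(N)=\Theta(T^\gamma)$ for each fixed $N$.

\emph{Without bounded memory.} Let controls and stages be bits, with full feedback. The state records whether $u_1\ne\omega_1$. If so, each round in $E$ costs $1$. All other costs are zero. The adversary can make the meta-controller pay $|E\cap[T]|$ while one of two base controllers pays nothing, and no larger regret is possible.

\emph{Without Assumption~\ref{as:reset}.} Let the state be the clock alone, so $C=0$. Let $U=[0,1]$ and $c_\omega(u)=(1-u)\omega^0+u\omega^1$ for $\omega\in[0,1]^2$. Feedback is bandit on $E$ and full elsewhere. Averaging the announcements with exponential weights outside $E$ gives regret $O(T^\gamma)$.

For the lower bound, announce the controls $0$ and $1$ and play $\omega=(\frac12,\frac12)$ throughout. By symmetry, assume $u_t\le\frac12$ on at least half of $E\cap[T]$. Change those stages to $(1/(2-2u_t),0)$. The meta-controller sees no difference, and the control $1$ saves $\frac12$ in each such round.

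\section{Proofs for Learnable Plants}

\subsection{Ties in planning}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
\emph{Learnability bounds $\tau$.} Let $b=\sum_jp_ja^j$, where $a^j$ is the profile of a plan $\pi^j$ on some tree. Run the meta-controller of Theorem~\ref{thm:main}(i) down each path, announcing at every node the controls of the plans $\pi^j$. Its control depends only on the node, so it defines a plan. The profile of this plan is at most $b+3C+2$ in every coordinate.

\emph{Finite $\tau$ implies learnability.} Fix $N$ and $T$. A \emph{scenario} is a sequence $s=(v_1,\omega_1,\dots,v_T,\omega_T)$, where $v_t\in U^N$. Let $m_s=\min_i\cost^i_{[T]}$ in that scenario. A finite set $S$ of scenarios with a common $v_1$ forms a tree whose internal nodes are the prefixes $(v_1,\omega_1,\dots,v_t)$.

Under full feedback, each particle of Algorithm~\ref{alg:main} is a plan on this tree, and its cost is at most its optimistic cost plus $C$. By Lemma~\ref{lem:particles}, the average $\bar a\in\conv\K$ of their profiles satisfies $\bar a_s\le m_s+R$ for all $s$. Here $R=3C+1+O(\sqrt{(C+1)T\log(NT)})$ does not depend on $S$.

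Choose $\eps>0$ with $\eps\log|S|\le1$, and let $b$ minimize
\[
\Psi(b)=\eps\log\sum_{s\in S}e^{(b_s-m_s)/\eps}
\]
over $\conv\K$. Then $\max_s(b_s-m_s)\le\Psi(b)\le\Psi(\bar a)\le R+1$. The gradient $q=\nabla\Psi(b)$ is a distribution with positive entries. By first-order optimality, $b$ minimizes $\ip q\cdot$ over $\conv\K$, so $b\in\conv\K_q$. By the definition of $\tau$, some plan has regret at most $R+1+\tau$ in every scenario of $S$.

Scenarios with different $v_1$ share no prefixes, so the same conclusion holds for every finite set of scenarios. A meta-controller is a point of the product of copies of $U$ indexed by all prefixes. This product is compact, and the regret in each scenario is a continuous function on it. The finite intersection property gives $R_T(N)\le R+1+\tau=o(T)$.

\emph{Plants with resets.} Suppose $\tau>0$. Then there are a tree of some depth $k$, a mixture $b=\sum_jp_ja^j$, and $\eps>0$ such that every plan exceeds $b$ by at least $\eps$ at some leaf. After any history that ends in state $x_1$, a meta-controller defines a plan as in the first step. The adversary follows the path to such a leaf and then resets to $x_1$. This also resets the base controllers. Repetition forces regret at least $\eps\lfloor T/(k+1)\rfloor-k$. So the plant is learnable if and only if $\tau=0$.

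Finally, suppose $a\in\K$, $b\in\conv\K_q$ and $a\le b$ coordinatewise. Since $\ip qa\ge\ip qb$ and $q$ is positive, $a=b$. Hence $\tau=0$ if and only if every $\K_q$ is convex.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
We show that the stationary plan is unique, so that $\tau=0$. This is a standard argument of mountain-pass type.

Let $F$ be the expected cost on the compact convex set of plans, and let $P(z)=\mathrm{Proj}(z-\eta\nabla F(z))$. For small $\eta$, we have $F(P(z))\le F(z)-\|P(z)-z\|^2/(2\eta)$. The fixed points of $P$ form the compact set $Z$ of stationary plans.

Each $z^*\in Z$ has arbitrarily small relatively open neighborhoods that $P$ maps into themselves. To see this, take $\eps$ so small that $F>F(z^*)$ on the punctured closed $\eps$-ball around $z^*$. Take $\delta<\eps$ such that $P$ maps the $\delta$-ball into the $\eps$-ball. Let $\mu>F(z^*)$ be the infimum of $F$ on $\{\delta\le\|z-z^*\|\le\eps\}$. Then $\{z:\|z-z^*\|<\delta,\ F(z)<\mu\}$ is such a neighborhood.

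By the descent inequality, every orbit of $P$ has a cluster point in $Z$. These neighborhoods show that the orbit converges to it, and that the limit depends continuously on the starting point. So $Z$ is a continuous image of a convex set, and is connected. A maximizer of $F$ on $Z$ is a strict local minimum of $F$, and hence is isolated in $Z$. Therefore $Z$ is a single point.
\end{proof}

\subsection{Universality of linearization}\label{app:lin}

In this subsection $J$ denotes unpriced costs and $\cost$ includes prices. Comparing with the periodic initial state shows that, for any $x$, the cost $J$ of $n$ repetitions of $(\omega,u)$ from $x$ satisfies
\begin{equation}\label{eq:periodic}
|J-n\Phi_\omega(u)|\le C .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lin}(i)]
Fix $\omega\in\Omega^k$, points $v^i\in U^k$ and weights $p_i$, and put $\bar v=\sum_ip_iv^i$. Repeat the stages and announcements periodically. Choose $a_t$ with $\ip{a_t}{u_t-\bar v_t}=L\|u_t-\bar v_t\|$. Since $J$ is $L$-Lipschitz in each control,
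\begin{align*}
\cost_{[T]}-\sum_ip_i\,\cost^i_{[T]}
&=J_{[T]}(u;x_1)+L\sum_t\|u_t-\bar v_t\|-\sum_ip_iJ_{[T]}(v^i;x_1)\\
&\ge J_{[T]}(\bar v;x_1)-\sum_ip_iJ_{[T]}(v^i;x_1)\\
&\ge\lfloor T/k\rfloor\Big[\Phi_\omega(\bar v)-\sum_ip_i\Phi_\omega(v^i)\Big]-2C-k .
\end{align*}
Hence $\Delta\ge\kappa$. If $\kappa>0$, some $\Phi_\omega$ is not convex, and two points make the bracket positive.

For the upper bound, cut time into blocks of length at most $k$. Run exponential weights on the block costs $\cost^i_B$. Within a block, play the average of the announcements under the current weights $q$. By \eqref{eq:periodic} and linearity of the prices, $\cost_B\le\sum_iq(i)\,\cost^i_B+\kappa|B|+2C$. With $\lceil T/k\rceil$ blocks, the regret is at most $\kappa T+O(\lceil T/k\rceil+k\sqrt{\lceil T/k\rceil\log N})$. Taking $k=\lceil T^{1/3}\rceil$ gives $\Delta\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}(ii)]
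We allow $\theta_t$ to range over any convex set $\Theta$ of diameter $D_\Theta$ in a norm $\|\cdot\|_\Theta$. We assume $Y_t\Theta\subseteq U$ and $\|Y_tz\|\le G_Y\|z\|_\Theta$ for all $z$. For base controllers, $\Theta$ is the simplex with the $\ell_1$ norm and $G_Y=\max_{u\in U}\|u\|$.

By induction, $\|S_tz\|\le\sigma\|z\|_\Theta$ with $\sigma=GG_Y/(1-\rho)$. So $g_t$ has dual norm at most $G\sigma+(G+L)G_Y$.

Fix $I=[r,s]$ and $\theta\in\Theta$, and put $d_t=Y_t(\theta-\theta_t)$. For $\lambda\in[0,1]$, let $\phi(\lambda)$ be the priced cost on $I$ of the controls $u_t+\lambda d_t\in U$, started from $x_r$. Then $\phi(0)=\cost_I$, and $\phi(1)$ is within $C$ of the cost on $I$ of the comparator $t\mapsto Y_t\theta$.

\emph{From the plant to its linearization.} By \eqref{eq:periodic} with $n=1$ and the definition of $\kappa$,
\begin{equation}\label{eq:approx}
\phi(\lambda)\le(1-\lambda)\phi(0)+\lambda\phi(1)+\kappa|I|+2C .
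\end{equation}
Let dots denote derivatives in $\lambda$, and put $\dot z_t=(\dot x_t,d_t)$. We have $\dot x_r=\ddot x_r=0$ and
\[
\|\dot x_{t+1}\|\le\rho\|\dot x_t\|+G\|d_t\|,\qquad\|\ddot x_{t+1}\|\le\rho\|\ddot x_t\|+G\|\dot z_t\|^2 .
\]
So $\|\dot z_t\|\le Q:=(1+\frac G{1-\rho})\diam(U)$ and $\|\ddot x_t\|\le GQ^2/(1-\rho)$. It follows that $|\phi''|\le LQ^2|I|$. Taylor's theorem and \eqref{eq:approx} give, for $\lambda\in(0,1]$,
\[
\phi(0)-\phi(1)\le-\phi'(0)+\frac{LQ^2|I|\lambda}{2}+\frac{\kappa|I|+2C}{\lambda}.
\]
Choosing $\lambda^2=(\kappa+1/|I|)/2\le1$ yields
\begin{equation}\label{eq:transfer}
\phi(0)-\phi(1)\le-\phi'(0)+\Big(\frac{LQ^2}2+2+4C\Big)\Big(\sqrt\kappa\,|I|+\sqrt{|I|}\Big).
\end{equation}

\emph{Regret on the linearization.} Let $\xi_r=0$ and $\xi_{t+1}=A_t\xi_t+B_td_t$. Put $\zeta_t=S_t(\theta-\theta_t)$. Then
\[
\phi'(0)=\sum_{t\in I}\big(\ip{\nabla_xc_t}{\xi_t}+\ip{\nabla_uc_t}{d_t}\big),\qquad
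\ip{g_t}{\theta-\theta_t}=\ip{\nabla_xc_t}{\zeta_t}+\ip{\nabla_uc_t}{d_t}.
\]
The recursion for $S_t$ gives $\zeta_{t+1}-\xi_{t+1}=A_t(\zeta_t-\xi_t)+S_{t+1}(\theta_t-\theta_{t+1})$. Also $\|\zeta_r-\xi_r\|\le\sigma D_\Theta$. Summing the resulting geometric series gives
\begin{equation}\label{eq:ltv}
-\phi'(0)\le\sum_{t\in I}\ip{g_t}{\theta_t-\theta}+\frac{G\sigma}{1-\rho}\Big(D_\Theta+\sum_{t=r+1}^{s}\|\theta_t-\theta_{t-1}\|_\Theta\Big).
\end{equation}
On the simplex, a fixed affine rescaling puts every $g_t$ in $[0,1]^N$. Fact~\ref{fact:dm} with a suitable constant $D$ then bounds \eqref{eq:ltv} by a constant times $\sqrt{|I|\log(NT)}$. Together with \eqref{eq:transfer}, applied at each vertex $\theta$, this proves (ii).
\end{proof}

For a Euclidean set $\Theta$, use projected gradient descent with step size $T^{-1/2}$ in place of Fact~\ref{fact:dm}. Both sums in \eqref{eq:ltv} are then $O(\sqrt T)$ on every interval. So when $\kappa=0$, the adaptive regret against the policies $t\mapsto Y_t\theta$ is $O(\sqrt T)$.

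\begin{proof}[Proof of Corollary~\ref{cor:examples}]
For (a), use the costs $\frac12\pm\ip bx$ in round $t$ of the period and the cost $\frac12$ in the other rounds. If $\kappa=0$, both $\ip b{x_t}$ and its negative are convex in the controls. So $x_t$ is affine.

For (b) and (c), it suffices by \eqref{eq:periodic} to show that $J_I(\cdot\,;x)$ is convex, since $\Phi_\omega=\lim_nJ/n$. In (b), induction on $t$ shows that every coordinate of $x_t$ is convex in the controls, and hence so is every cost. In (c), put $\beta=\alpha(1-\rho)/G$. Along any segment of controls, $\sum_t\|\ddot x_t\|\le\frac\beta{1-\rho}\sum_t\|\dot z_t\|^2$. The second derivative of $J_I$ is therefore at least $\alpha\sum_t\|\dot z_t\|^2-G\sum_t\|\ddot x_t\|\ge0$.
\end{proof}

\subsection{Prices are needed}\label{app:sep}

Take states $(y,z)\in[0,1]\times[-1,1]$, initial state $(0,0)$, and controls $(a,b)\in[0,1]\times[-\pi,\pi]$. A stage consists of a sign $s$ and a $C^2$ function $\psi$ with $|\psi|,|\psi'|,|\psi''|\le\frac12$. The next state is $(a,\psi(y))$ and the cost is $\frac12(1+s\sin(z+b))$. Assumption~\ref{as:smooth} holds.

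Under full feedback, the meta-controller knows the value of $\sin(z+b)$ for each base controller before acting. It can choose $b$ to match any average of these values. Exponential weights therefore has regret $O(\sqrt{T\log N})$.

Under Jacobian feedback, let two base controllers always play $(0,0)$ and $(1,0)$. Play $\psi_t\equiv0$, and choose $s_t$ so that the meta-controller pays at least $\frac12$. For some $i\in\{0,1\}$, we have $|y_t-i|\ge\frac12$ in at least half of the rounds $2,\dots,T-1$. In those rounds, replace $\psi_t$ by a bump supported within $\frac14$ of $i$ with $\psi_t(i)=-hs_{t+1}$, where $h>0$ is a small constant. The meta-controller's observations are unchanged. The base controller $(i,0)$ pays $\frac12(1-\sin h)$ after each such round and $\frac12$ otherwise. The regret is therefore linear in $T$.

\end{document}
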